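# On the Noncomputable Content of PAC Learning: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every computably presented hypothesis class of finite VC dimension over a computable metric space, we determine how many noncomputable yes/no questions must be answered during training to learn the class agnostically to accuracy $\epsilon$. Up to an additive constant, the answer is $0$, $\log\log(1/\epsilon)$, or $\log(1/\epsilon)$. The three cases are characterized by effective witnesses to finite VC dimension. The lower bounds allow arbitrary advice and improper, partial predictors. The upper bounds use only halting questions and have nearly optimal sample size in $\epsilon$. A class avoids the maximal rate exactly when it has a computable transductive online learner making logarithmically many mistakes. Every class of finite Littlestone dimension avoids it, whereas decision stumps, halfspaces and ReLU networks on real features attain it.

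## 1. Introduction

A class of binary classifiers can be learned from random examples precisely when its Vapnik–Chervonenkis (VC) dimension is finite [VC71, BEHW89]. The learner supplied by this theorem minimizes empirical error over the class, and there may be no program that does so. Agarwal et al. [AAB+20] began the study of probably approximately correct (PAC) learning by programs over the domain $\mathbb N$.

Ackerman, Asilis, Di, Freer and Tristan [AAD+21] extended that study to computable metric spaces. They also raised a quantitative question: how noncomputable must a learner be? They showed that every computably presented class has an empirical risk minimizer that can be obtained by taking a limit. They also constructed particular classes whose proper learners, together with their sample functions, compute the halting problem. These results leave open the cost of learning a given class, and the cost of learning when improper predictors are allowed.

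This paper answers both questions, measuring cost by the number of yes/no questions that the training procedure needs to have answered. There are exactly three possibilities, distinguished by the way in which a program can exhibit a labeling that the class does not realize.

| The class has | Questions needed for accuracy $\epsilon$ | Example |
|---|---|---|
| a repeated witness | $O(1)$ | thresholds on $\mathbb N$ |
| a sequential witness but no repeated witness | $\log\log(1/\epsilon)\pm O(1)$ | infinitely many disjoint cylinders in $2^{\mathbb N}$ |
| neither | $\log(1/\epsilon)\pm O(1)$ | decision stumps on real features |

The gaps are rigid. If $\log(1/\epsilon)-5$ questions suffice for even one value of $\epsilon$, then $\log\log(1/\epsilon)+O(1)$ suffice for all values. Over $\mathbb N$, if $\log\log(1/\epsilon)-4$ questions suffice for one value, then the class is computably PAC learnable. The trichotomy is new over $\mathbb N$ as well, and all three cases occur there.

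The main step is the upper bound in the middle case. A learner that searches the class for better hypotheses may revise its answer about $1/\epsilon$ times. We construct an improper learner whose improvements of any one order of magnitude are bounded in number. It therefore revises its answer only $O(\log(1/\epsilon))$ times, and binary search locates the last revision.

Section 2 fixes conventions. Section 3 defines learners with advice and the two kinds of witness, and gives examples. Section 4 proves the trichotomy (Theorem 4.1), relates it to online learning, and draws consequences.

### 1.1. Related work

The closest earlier result concerns learning over $\mathbb N$ with no questions at all. Sterkenburg [Ste22] used the computable no-free-lunch argument of [AAB+20] to show that a computable learner yields a computable witness to finite VC dimension. Delle Rose, Kozachinskiy, Rojas and Steifer [DKRS23] proved the converse, and gave a class of Littlestone dimension $1$ with no computable learner. Their witnesses are the one-block case of ours. Kattermann and Krapp [KK26] develop this theory further for enumerable classes.

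Harrison-Trainor and Akbari [HA24] show that, under mild assumptions, natural learnable classes on countable domains are computably learnable. Corollary 4.12 shows that real features behave very differently. Brattka and Chirache [BC26] study the Weihrauch complexity of producing a learner from a description of a class. Here the class is fixed and the questions concern the sample.

Computable online learning was studied by Hasrati and Ben-David [HB23]. Assos et al. [AAD+23] and Kozachinskiy and Steifer [KS23] learn Littlestone classes online using only a source of consistent hypotheses, and Proposition 3.5 is a form of their result. Transductive online learning comes from [BKM97]. Its mistake rates without computability constraints were classified in [HMS23].

We use several standard techniques: boosting by the minimax theorem [FS96], its combination with sample compression [LW86, MY16], and multiplicative updates [Lit88]. The idea that too few queries are as good as none goes back to the nonspeedup theorem of [BGGO93].

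## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The label set is $\mathcal Y=\{-1,+1\}$.

### 2.1. Programs on computable metric spaces

Let $\mathcal X$ be a computable metric space, with its enumerated dense set of ideal points. A **name** of $z\in\mathcal X$ is a sequence $(t_i)$ of ideal points converging to $z$, with $\operatorname{dist}(t_i,t_j)<2^{-i}$ for $i<j$. Programs receive features through their names, and read only finitely much of them in finite time.

Formally, then, an example is a labeled name, a distribution is a Borel probability measure on labeled names, and a predictor is a function of names. On $\mathbb N$, on subspaces of $\mathbb N^{\mathbb N}$, and on sets of irrational numbers, a canonical name can be computed from any name, so this convention makes no difference. On every space, a learner that is computable in the sense of [AAD+21] is in particular a program on names. Our lower bounds therefore apply to such learners.

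All our proofs relativize to a fixed oracle.

### 2.2. Learning theory

Following [AAD+21], a nonempty class $\mathcal H$ is **computably presented** if
$$\mathcal H=\{\mathfrak H(i,\cdot):i\in\mathcal I\}$$
for a computable metric space $\mathcal I$ and a computable map $\mathfrak H\colon\mathcal I\times\mathcal X\to\mathcal Y$. As in the upper bounds of that paper, we take the ideal points of $\mathcal I$ to be valid indices. We call the hypotheses they index **listed**.

The listed hypotheses are uniformly computable. By continuity of $\mathfrak H$, every labeling of a finite set that is realized by $\mathcal H$ is realized by a listed hypothesis. Throughout, $\mathcal H$ is computably presented and has finite VC dimension $d$.

We write $L_{\mathcal D}(g)$ for the error of a predictor $g$ under a distribution $\mathcal D$, and $L_S(g)$ for its empirical error on a sample $S$. If $g$ is partial, failure to halt counts as an error. Put $\operatorname{opt}(\mathcal D)=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. PAC learning always means agnostic PAC learning, and learners may be improper.

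The **Littlestone dimension** of $\mathcal H$ is the supremum of the depths of complete binary decision trees, with features at the internal nodes, in which every branch is realized by $\mathcal H$.

Besides Hoeffding's inequality and the finite minimax theorem, we use the following facts.

* *Sauer–Shelah lemma.* The class $\mathcal H$ realizes at most $(m+1)^d$ labelings of any $m$ points.
* *VC inequality* [VC71]. If a countable class $\mathcal P$ of total Borel predictors realizes at most $\Pi$ labelings of any $2m$ points, then
$$\Pr_{S\sim\mathcal D^m}\Big[\sup_{g\in\mathcal P}|L_{\mathcal D}(g)-L_S(g)|>t\Big]\le4\Pi e^{-mt^2/8}.$$
* *Thresholds.* Suppose there are $h_1,\dots,h_\ell\in\mathcal H$, features $z_1,\dots,z_\ell$ and a label $y$ such that $h_v(z_u)=y$ exactly when $v\le u$. Then binary search shows that the Littlestone dimension is at least $\lfloor\log\ell\rfloor$.

## 3. Notions of learning with advice

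### 3.1. Advice and revisions

Accuracy parameters $\epsilon$ are rationals in $(0,1/2]$. We prove our lower bounds in the following permissive model.

**Definition 3.1.** A **learner with $N$ advice values at accuracy $\epsilon$** consists of a sample size $m$ and a program $A$ such that, for every distribution $\mathcal D$,
$$\Pr_{S\sim\mathcal D^m}\Big[\exists a\in[N]\colon\ L_{\mathcal D}\big(A(a,S,\cdot)\big)\le\operatorname{opt}(\mathcal D)+\epsilon\Big]\ge\frac12 .$$
Let $N_{\mathcal H}(\epsilon)$ be the least such $N$, and let $q_{\mathcal H}(\epsilon)=\lceil\log N_{\mathcal H}(\epsilon)\rceil$.

The advice may depend arbitrarily on $S$ and $\mathcal D$. The program need not always halt, and both $A$ and $m$ may depend noncomputably on $\epsilon$. The advice may not depend on the test point, so the trained predictor has to run unaided.

A training procedure that asks $q$ yes/no questions of any kind gives a learner with $2^q$ advice values, one for each string of answers. Our upper bounds need only a very simple kind of question.

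**Definition 3.2.** A **revising learner** is an algorithm that, given $S$ and $\epsilon$, announces a finite nonempty sequence of predictors. Each is given by a total program with access to $S$. The **result** is the last predictor announced. The algorithm need not indicate which one is last.

Whether a revising learner makes at least $j$ announcements is a halting question relative to $S$. If it never makes more than $N$, then binary search finds its result with $\lceil\log N\rceil$ such questions.

### 3.2. Witnesses

A **$(k,n)$-program** takes as input $x=(x_1,\dots,x_n)$, where each **block** $x_j=(x_{j,1},\dots,x_{j,k})$ is a tuple of $k$ features. Repeated features are allowed. The program prints at most $n$ vectors $p_1,p_2,\ldots\in\mathcal Y^k$, one after another. It cannot retract a vector, and it may run forever without printing another. We write $h(x_j)$ for the vector of values of $h$ on the block $x_j$.

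**Definition 3.3.** Let $\Gamma\subseteq\mathcal H$. A sequence $(p_1,\dots,p_j)$ is **$\Gamma$-realized** on $x$

* in the **repeated** sense, if for each $l\le j$ some $h\in\Gamma$ satisfies $h(x_l)=p_l$;
* in the **sequential** sense, if a single $h\in\Gamma$ satisfies $h(x_l)=p_l$ for all $l\le j$.

The empty sequence counts as realized in both senses, even when $\Gamma$ is empty.

**Definition 3.4.** A $(k,n)$-program is a **repeated witness**, respectively a **sequential witness**, for $\mathcal H$ if on every input its complete output fails to be $\mathcal H$-realized in the corresponding sense.

Equivalently, a witness $W$ of either kind satisfies the following condition.

> $(*)$ If $W$ has printed $p_1,\dots,p_j$, where $j\ge0$, and this sequence is $\mathcal H$-realized, then $j<n$ and $W$ eventually prints another vector.

Every repeated witness is a sequential witness. For $n=1$ the two notions coincide, and we speak of an **ordinary witness**. Over $\mathbb N$, having an ordinary witness is the same as having finite effective VC dimension in the sense of [DKRS23].

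### 3.3. Examples

#### 3.3.1. Littlestone classes

The following is essentially contained in [AAD+23, KS23], with much better constants. We include a short proof that uses no equality tests on features.

**Proposition 3.5.** If $\mathcal H$ has finite Littlestone dimension, then it has a sequential witness.

*Proof.* Let the dimension be $r$, and put $\ell=2^{r+1}$ and $M=2^{2\ell}$. The witness has $k=1$ and runs through phases $j=1,\dots,M$.

At the start of phase $j$ it has found hypotheses $h_1,\dots,h_{j-1}$. For each nonempty $I\subseteq[j-1]$, it takes the next input point and prints a label with which at least half of the $h_i$, $i\in I$, disagree. It then searches for a listed $h_j$ consistent with everything printed so far. If a search fails, the output is not realized. It thus suffices to show that the $M$ searches cannot all succeed.

Suppose they do, and let $I_1=[M]$. For $u=1,\dots,2\ell$, let $j_u=\max I_u$. Let $(z_u,y_u)$ be the example labeled in phase $j_u$ for the set $I_u\setminus\{j_u\}$, and let $I_{u+1}$ consist of those $i$ in that set with $h_i(z_u)\ne y_u$. By induction $|I_u|\ge2^{2\ell+1-u}$, so these choices are possible.

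Now $h_{j_v}(z_u)=y_u$ exactly when $v\le u$. Some $\ell$ of the labels $y_u$ are equal. The Littlestone dimension is therefore at least $\log\ell=r+1$, a contradiction. ∎

#### 3.3.2. Continuous features

Call a name $(t_i)$ of $z$ *tight* if $\operatorname{dist}(t_i,z)<2^{-i-2}$ for all $i$. Every finite part of a tight name of $z$ extends to a tight name of each point sufficiently close to $z$.

This gives the following **perturbation procedure**. Run a $(k,n)$-program with all coordinates equal to one tight name of $z$. Whenever it prints $p_j$, replace the points of block $j$ by points close enough to $z$, suitably named, that the computation so far is unchanged. The new points may depend on $p_j$.

The class $\mathcal H$ is **equicontinuous** if every point has a neighborhood on which every member of $\mathcal H$ is constant.

**Proposition 3.6.** If $\mathcal H$ is equicontinuous, then it has an ordinary witness relative to some oracle. Otherwise it has no repeated witness relative to any oracle.

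*Proof.* In the first case, let the oracle list the nonempty basic balls on which every member of $\mathcal H$ is constant. For each $(d+1)$-tuple of these balls, let it also give an unrealized labeling. Given $d+1$ points, find such a ball around each and print the associated labeling.

In the second case, choose a point $z$ at which equicontinuity fails. Arbitrarily near $z$ there are points $u,v$ with $h(u)=+1$ and $h(v)=-1$ for some $h\in\mathcal H$. In the perturbation procedure, fill block $j$ with copies of such $u$ and $v$ according to $p_j$. Every printed vector is then realized on its block, so the program is not a repeated witness. ∎

**Proposition 3.7.** Let $\mathcal X\subseteq\mathbb R^r$. Suppose that $\mathcal X$ and $\mathcal H$ are invariant under rational translations, and that $\mathcal H$ has a nonconstant member. Then $\mathcal H$ has no sequential witness relative to any oracle.

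*Proof.* Let $h\in\mathcal H$ be nonconstant. For $y\in\mathcal Y$, let $V_y$ be the union of the open balls $B\subseteq\mathbb R^r$ such that $h=y$ on $B\cap\mathcal X$. These two sets are nonempty and cover $\mathcal X$, since $h$ is continuous. As $\mathcal X$ is dense, their closures cover $\mathbb R^r$. By connectedness, the closures share a point $z_0$.

Fix $z\in\mathcal X$ and put $\tau=z-z_0$. Each set $\mathcal X\cap(V_y+\tau)$ has points arbitrarily near $z$. In the perturbation procedure, move every point that receives the label $y$ into this set. Since the sets $V_y$ are open, all printed labels are realized by $h(\,\cdot-\tau')$ for any rational $\tau'$ sufficiently near $\tau$. So the program is not a sequential witness. ∎

Proposition 3.7 applies to the decision stumps of [AAD+21], which are the thresholds at computable reals on the domain of noncomputable reals.

It also applies on the complement of all rational hyperplanes in $\mathbb R^r$. Examples there are the rational halfspaces, and the ReLU classifiers of a fixed nontrivial architecture with rational weights and biases. The latter class is computably presented because, near each point of this domain, every neuron is a rational affine function that can be determined layer by layer.

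#### 3.3.3. Discrete features

**Example 3.8.** We adapt the diagonalization of [DKRS23, Theorem 5]. For each triple $(W,k,n)$, computably reserve a separate tuple of $nk$ distinct natural numbers. Run $W$ on that tuple as a $(k,n)$-program. We list two classes, each containing the constant function $-1$.

(a) Whenever $W$ prints $p_j$, list the hypothesis equal to $p_j$ on block $j$ and to $-1$ elsewhere. This class has no repeated witness. Its positive sets are pairwise disjoint, so its Littlestone dimension is at most $1$. By Proposition 3.5 it has a sequential witness.

(b) Whenever $W$ prints $p_j$, list the hypothesis equal to $p_1,\dots,p_j$ on the first $j$ blocks and to $-1$ elsewhere. This class has no sequential witness. Two points in a common positive set belong to the same reserved tuple, and the positive sets meeting that tuple form a chain. Hence its VC dimension is at most $1$.

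## 4. Advice complexity of learners

**Theorem 4.1.** Let $\mathcal H$ be a computably presented class of finite VC dimension. Exactly one of the following holds.

1. $\mathcal H$ has a repeated witness, and $N_{\mathcal H}(\epsilon)=O(1)$.
2. $\mathcal H$ has a sequential witness but no repeated witness, and
$$\tfrac1{13}\log(1/\epsilon)\le N_{\mathcal H}(\epsilon)\le O(\log(1/\epsilon)).$$
3. $\mathcal H$ has no sequential witness, and
$$\frac1{32\epsilon}\le N_{\mathcal H}(\epsilon)\le1+\frac3\epsilon .$$

Thus $q_{\mathcal H}(\epsilon)$ is, respectively, $O(1)$, $\log\log(1/\epsilon)\pm O(1)$, or $\log(1/\epsilon)\pm O(1)$.

In each case there is a single revising learner whose number of announcements obeys the upper bound. Its result has error at most $\operatorname{opt}(\mathcal D)+\epsilon$ with probability at least $1-\delta$ whenever
$$m\ge C\,\frac{\log^2(1/\epsilon)+\log(1/\delta)}{\epsilon^2}.\tag{1}$$
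The constant $C$ and the implied constants depend only on $\mathcal H$.

### 4.1. Upper bounds

Fix a witness $W$ of either kind, with parameters $(k,n)$. In this subsection, "realized" is meant in the sense appropriate to $W$. Put
$$\eta=2^{-k(n+1)-2}.$$

We first extract total functions from $W$. Let $\Gamma$ be a finite set of listed hypotheses. Let $\pi=(\pi_1,\dots,\pi_j)$ be a sequence of vectors in $\mathcal Y^k$, with $1\le j\le n$. Define
$$T_{\Gamma,\pi}(x)=\begin{cases}1&\text{if }(\pi_1,\dots,\pi_{j-1})\text{ is }\Gamma\text{-realized on }x\text{ and the output of }W\text{ on }x\text{ begins with }\pi,\\0&\text{otherwise.}\end{cases}$$

This function is total and computable, uniformly in $\Gamma$ and $\pi$. The first condition is decided by evaluating the members of $\Gamma$. If it holds, we run $W$. As long as the output is a proper prefix of $\pi$, it is realized, so $(*)$ guarantees another vector.

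Let $U$ be a list of $m$ features. A **section** over $\Gamma$ is a function $z\mapsto\pm T_{\Gamma,\pi}(x)$, where $z$ occupies one of the $nk$ coordinates of $x$ and the other coordinates are fixed members of $U$. Let $\mathcal F(\Gamma,U)$ be the list of all sections over $\Gamma$. It is closed under negation and has length $O(m^{nk})$, independently of $\Gamma$.

A probability measure $\mu$ on $U$ is **hard for $h$ over $\Gamma$** if
$$\mathbb E_{z\sim\mu}[h(z)f(z)]\le\eta\qquad\text{for all }f\in\mathcal F(\Gamma,U).$$

The first lemma says that $n$ successive hard measures would defeat the witness.

**Lemma 4.2.** There are no listed hypotheses $h_1,\dots,h_n$ and probability measures $\mu_1,\dots,\mu_n$ on $U$ such that both of the following hold.

(a) Each $\mu_j$ is hard for $h_j$ over $\{h_1,\dots,h_{j-1}\}$.

(b) In the sequential case, $h_l=h_j$ on the support of $\mu_j$ whenever $l>j$.

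*Proof.* Suppose there are. Draw the blocks $x_j\sim\mu_j^k$ independently. Almost surely, for every $j$, the sequence $(h_1(x_1),\dots,h_j(x_j))$ is $\{h_1,\dots,h_j\}$-realized. This is immediate in the repeated case. In the sequential case, $h_j$ realizes it by (b).

Let $E_j$ be the event that the output of $W$ begins with this sequence. Then $\Pr(E_0)=1$, and $(*)$ gives $\Pr(E_n)=0$.

Fix $j\in[n]$. For $p\in\mathcal Y^k$, let $\chi_p=T_{\Gamma,\pi}(x)$, where
$$\Gamma=\{h_1,\dots,h_{j-1}\},\qquad \pi=(h_1(x_1),\dots,h_{j-1}(x_{j-1}),p).$$
By $(*)$ we have $\sum_p\chi_p=\mathbf 1_{E_{j-1}}$. Moreover,
$$\mathbf 1_{E_j}=2^{-k}\sum_p\chi_p\prod_{i=1}^k\big(1+p_i\,h_j(x_{j,i})\big).$$

Expand the products and take expectations. The constant terms contribute $2^{-k}\Pr(E_{j-1})$. Each other term contains a factor $h_j(x_{j,i})$ for some $i$. Condition on all coordinates except $x_{j,i}$. Then $\pi$ is fixed, and the term is $2^{-k}h_j(x_{j,i})f(x_{j,i})$ for a section $f$ over $\Gamma$. By (a), its expectation has absolute value at most $2^{-k}\eta$. There are fewer than $2^{2k}$ such terms, so
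$$\Pr(E_j)\ge2^{-k}\Pr(E_{j-1})-2^k\eta .$$
It follows that $\Pr(E_n)\ge2^{-kn}-2^{k+1}\eta>0$, a contradiction. ∎

Put $b=2\eta^{-2}\lceil\log(2m)\rceil$. A **vote** over $\Gamma$ is the sign of a sum of $b$ members of $\mathcal F(\Gamma,U)$. Repetitions are allowed, and ties are resolved as $+1$.

**Lemma 4.3.** Let $Z\subseteq U$ and $h\in\mathcal H$. If no vote over $\Gamma$ agrees with $h$ on $Z$, then some measure supported on $Z$ is hard for $h$ over $\Gamma$.

*Proof.* The assumption implies that $Z$ is nonempty. Suppose there is no such measure. By the minimax theorem, there is a distribution on sections with $\mathbb E_f[h(z)f(z)]>\eta$ for every $z\in Z$. Draw $b$ sections independently from it. By Hoeffding's inequality, their vote disagrees with $h$ at a given $z\in Z$ with probability at most $e^{-b\eta^2/2}\le1/(2m)$. Hence some vote agrees with $h$ on all of $Z$. ∎

For a finite set $\Delta$ of listed hypotheses, let $\mathcal G(\Delta,U)$ consist of the predictors
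$$z\mapsto\beta\big(c(z),f_1(z),\dots,f_l(z)\big).$$
Here $0\le l\le n$, the $f_i$ belong to $\Delta$, the function $\beta$ is any Boolean function, and $c$ is a vote over a subset of $\Delta$ of size at most $n$.

This is a finite list of total predictors, which can be computed from $\Delta$ and $U$. It grows with $\Delta$, and it contains the members of $\Delta$ and both constant functions.

**Algorithm 4.4.** Given $S$ and $\epsilon$, let $U$ be the list of features in $S$, and put $\gamma=\epsilon/3$. For $t=0,1,2,\dots$, do the following.

1. Announce a predictor $g_t$ of least empirical error in $\mathcal G_t=\mathcal G(\{h_1,\dots,h_t\},U)$.
2. Search for a listed hypothesis $h_{t+1}$ with $L_S(h_{t+1})\le L_S(g_t)-\gamma$. If there is none, this step runs forever.

The idea in the sequential case is as follows. When the learner's error falls only slightly, the newly found hypothesis cannot be much improved by combining it with earlier ones. It must therefore have retained most of their gains. Many improvements of similar size then produce the agreement required in Lemma 4.2(b).

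**Theorem 4.5.** Algorithm 4.4 makes at most $n$ announcements if $W$ is a repeated witness. It makes at most $2n^2\log(3/\epsilon)$ announcements if $W$ is a sequential witness.

*Proof.* Put $e_t=L_S(g_t)$. Whenever $h_t$ is found,
$$e_t\le L_S(h_t)\le e_{t-1}-\gamma.\tag{2}$$

Suppose that $W$ is repeated and that $h_1,\dots,h_n$ are all found. Every vote over $\{h_1,\dots,h_{j-1}\}$ belongs to $\mathcal G_{j-1}$, so by (2) none agrees with $h_j$ on $U$. Lemma 4.3 then gives hard measures that contradict Lemma 4.2. Thus at most $g_0,\dots,g_{n-1}$ are announced.

Now suppose that $W$ is sequential. Call $e_{t-1}-e_t$ the *drop* at time $t$.

**Claim.** For every $s>0$, fewer than $2n^2$ drops lie in $[s,2s)$.

Suppose otherwise. For $j\in[n]$, let $t_j$ be the time of the $(2nj)$-th such drop, and put $f_j=h_{t_j}$. Let $t_0=0$. There are $2n-1$ such drops strictly between $t_{j-1}$ and $t_j$. Together with (2), this gives
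$$e_{t_{j-1}}-L_S(f_j)\ge(2n-1)s\qquad\text{and}\qquad L_S(f_j)-e_{t_j}<2s.\tag{3}$$

Let
$$Z_j=\{z\in U:f_j(z)=f_{j+1}(z)=\dots=f_n(z)\}.$$
We show that no vote over $\{f_1,\dots,f_{j-1}\}$ agrees with $f_j$ on $Z_j$.

Suppose that $c$ is such a vote. Since $c\in\mathcal G_{t_{j-1}}$, the first inequality in (3) gives
$$L_S(c)-L_S(f_j)\ge(2n-1)s.\tag{4}$$
For $j<l\le n$, define
$$B_l=\{z:c(z)\ne f_j(z)=\dots=f_{l-1}(z)\ne f_l(z)\}.$$
Because $c=f_j$ on $Z_j$, the sets $B_l\cap U$ partition the part of $U$ on which $c\ne f_j$.

Let $f_l'$ be obtained from $f_l$ by changing its sign on $B_l$. On $B_l$ we have $f_l=c$ and $f_l'=f_j$. Consequently
$$L_S(c)-L_S(f_j)=\sum_{l=j+1}^n\big(L_S(f_l)-L_S(f_l')\big).$$
The predictor $f_l'$ is a Boolean function of $c,f_j,\dots,f_l$, so it belongs to $\mathcal G_{t_l}$. Hence $L_S(f_l')\ge e_{t_l}$. By the second inequality in (3), the sum is at most $2(n-1)s$. This contradicts (4).

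Lemma 4.3 now gives, for each $j$, a measure on $Z_j$ that is hard for $f_j$ over $\{f_1,\dots,f_{j-1}\}$. By the definition of $Z_j$, these measures also satisfy condition (b) of Lemma 4.2. That is impossible, which proves the claim.

Since $e_0\le1/2$, all drops lie in $[\gamma,1/2]$. This interval is covered by at most $\log(1/\gamma)$ intervals $[2^i\gamma,2^{i+1}\gamma)$. The number of announcements is therefore at most
$$1+(2n^2-1)\log(1/\gamma)\le2n^2\log(1/\gamma).\qquad∎$$

**Proposition 4.6.** For a suitable constant $C$ and every $m$ satisfying (1), the result $g$ of Algorithm 4.4 satisfies $L_{\mathcal D}(g)\le\operatorname{opt}(\mathcal D)+\epsilon$ with probability at least $1-\delta$.

*Proof.* Each predictor considered by the algorithm is specified by three kinds of data:

* a sequence of $v=b(nk-1)=O(\log m)$ sample indices, whose features fill the fixed coordinates of its sections;
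* $O(\log m)$ bits, giving $\beta$ and the sign, free coordinate and sequence $\pi$ of each section;
* at most $2n$ listed hypotheses.

For large $C$, condition (1) ensures that $v\le\gamma m/2$.

Fix the sequence of indices and condition on the examples at those indices. The remaining examples form an i.i.d. sample $S'$ of size at least $m-v\ge m/2$. Let $\mathcal P$ be the countable class obtained by varying the other two kinds of data.

The value of a member of $\mathcal P$ at $z$ depends on the listed hypotheses only through their values at $z$ and at the $v$ fixed features. By the Sauer–Shelah lemma, $\mathcal P$ therefore realizes at most
$$2^{O(\log m)}(3m+1)^{2nd}=m^{O(1)}$$
labelings of any $2m$ points.

Apply the VC inequality to $S'$ with $t=\gamma/2$, and take a union bound over the $m^v$ sequences of indices. Since $|L_S-L_{S'}|\le v/m\le\gamma/2$, we obtain
$$L_{\mathcal D}(g)\le L_S(g)+\gamma$$
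except with probability $2^{O(\log^2m)}e^{-m\gamma^2/64}$. For large $C$ this is at most $\delta/2$.

The final search fails, so $L_S(g)\le\min_{h\in\mathcal H}L_S(h)+\gamma$. Apply Hoeffding's inequality to one hypothesis whose error is at most $\operatorname{opt}(\mathcal D)+\gamma/2$. This shows that $\min_hL_S(h)\le\operatorname{opt}(\mathcal D)+\gamma$ except with probability $\delta/2$. The three inequalities together prove the proposition. ∎

This establishes the upper bounds in cases 1 and 2 of Theorem 4.1.

For case 3, announce any listed hypothesis, and replace it whenever another is found whose empirical error is smaller by at least $\gamma$. There are at most $1+1/\gamma$ announcements. The VC inequality for the listed hypotheses, with the last paragraph of the preceding proof, gives the required accuracy.

### 4.2. Lower bounds

We now turn a learner with few advice values into a witness. The witness simulates the learner on a distribution whose labels are initially pure noise. It waits until enough predictors have committed to their answers, and then labels one block so as to spoil them. If the printed labels are realized, a further advice value must take over. Eventually the advice values run out.

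**Theorem 4.7.** Suppose that $\mathcal H$ has a learner with $N$ advice values at accuracy $\epsilon$.

(a) If $\epsilon\le1/(32N)$, then $\mathcal H$ has a sequential witness.

(b) If $\epsilon\le9^{-4N}$, then $\mathcal H$ has a repeated witness.

*Proof.* Let $A$ be the learner and $m$ its sample size. Put $n=4N$ and $k=8N(m^2+8)$. For $j\in[n]$, set

* in case (a): $\rho_0=1/(8n)$ and $\rho_j=\rho_0$;
* in case (b): $\rho_0=1/(9^n-1)$ and $\rho_j=9^{j-1}\rho_0$.

Let $w_j=8\rho_j$ for $j\in[n]$. In both cases $\epsilon\le\rho_0\le\rho_1\le\dots\le\rho_n$ and $\sum_jw_j=1$. In case (b) we also have $\rho_j=\rho_0+\sum_{l<j}w_l$. "Realized" will be meant in the sequential sense in case (a), and in the repeated sense in case (b).

*The distributions.* Fix an input $x$. Give each **position** $(l,i)\in[n]\times[k]$ the weight $w_l/k$. Given $p_1,\dots,p_j$, let $\mathcal D_j$ draw a position $(l,i)$ according to these weights and return the feature $x_{l,i}$. The label is $p_{l,i}$ if $l\le j$, and a fresh uniform label otherwise.

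We regard a sample as a sequence of labeled positions, and run $A$ on the corresponding features. There are then finitely many samples, with rational probabilities. It does not matter whether different positions carry the same feature.

A pair $(a,S)$ **answers** the position $(l,i)$ by time $\theta$ if $A(a,S,x_{l,i})$ returns a label within $\theta$ steps. The pair is **$j$-committed** at time $\theta$ if the positions in blocks $l>j$ that it has not yet answered have total weight at most $2\rho_j$. Put
$$\Phi_j(\theta)=\mathbb E_{S\sim\mathcal D_j^m}\,\#\{a\in[N]:(a,S)\text{ is }j\text{-committed at time }\theta\}.$$
This rational number can be computed exactly from $x$, $p_1,\dots,p_j$ and $\theta$.

*The witness.* Having printed $p_1,\dots,p_j$ with $0\le j<n$, the program searches for a time $\theta_j$ with
$$\Phi_j(\theta_j)\ge(j+1)/4.$$
Say that $p\in\mathcal Y^k$ **spoils** $(a,S)$ if the pair is $j$-committed at time $\theta_j$, and by that time has answered more than $k/8$ positions $(j+1,i)$ with the label $-p_i$.

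Let $\Psi_{j+1}(p)$ be the expected number of $a$ for which $p$ spoils $(a,S)$, where $S\sim\mathcal D_{j+1}^m$ and $\mathcal D_{j+1}$ is formed with $p_{j+1}=p$. This number can also be computed exactly. The program prints a vector $p_{j+1}$ that maximizes it.

**Claim 1.** $\Psi_{j+1}(p_{j+1})\ge(j+1)/4-1/8$.

Choose $p$ uniformly, and then draw $S$ as above. A sample with no repeated position has the same probability in this experiment as under $\mathcal D_j^m$. Given such a sample, the labels $p_i$ at the unsampled positions of block $j+1$ are independent and uniform. The probability of a repeated position is at most $m^2/k$.

Fix a sample $S$ without repetitions, and an $a$ such that $(a,S)$ is $j$-committed at time $\theta_j$. Since $2\rho_j\le w_{j+1}/4$, the pair has answered at least $3k/4-m\ge k/2$ unsampled positions of block $j+1$. On a fixed set of $k/2$ of these, the number of wrong answers has mean $k/4$ and variance $k/8$. By Chebyshev's inequality, $p$ spoils the pair with probability at least $1-8/k$. Therefore
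$$\mathbb E_p\Psi_{j+1}(p)\ge\Phi_j(\theta_j)-\frac{N(m^2+8)}k\ge\frac{j+1}4-\frac18 .$$
This proves Claim 1.

**Claim 2.** If $p_1,\dots,p_j$ have been printed, where $0\le j\le n$, and this sequence is $\mathcal H$-realized, then $\Phi_j(\theta)\ge(j+1)/4$ for all large $\theta$.

Let $R=\sum_{l>j}w_l$. The blocks after the $j$-th contribute exactly $R/2$ to the error of any hypothesis. In case (a), some hypothesis makes no errors on the first $j$ blocks. In case (b) with $j\ge1$, some hypothesis makes none on block $j$. In all cases, including $j=0$,
$$\operatorname{opt}(\mathcal D_j)+\epsilon\le\rho_j+R/2.$$
So with probability at least $1/2$ over $S\sim\mathcal D_j^m$, there is an $a$ whose predictor has error at most $\rho_j+R/2$. Call such a pair $(a,S)$ *good*.

For a good pair, let $\alpha$ be the weight of the positions in block $j$ that it answers wrongly, with $\alpha=0$ if $j=0$. Let $u$ be the weight of the positions in later blocks that it never answers. Its error is at least $\alpha+R/2+u/2$. Hence $\alpha\le\rho_j$ and $u\le2\rho_j$.

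The bound on $u$ shows that every good pair is $j$-committed at all large times. This proves the claim for $j=0$.

Let $j\ge1$. The bound $\alpha\le\rho_j=w_j/8$ shows that no good pair is spoiled by $p_j$. Every pair spoiled by $p_j$ is $(j-1)$-committed from time $\theta_{j-1}$ on, and hence is $j$-committed. Counting these two disjoint sets of pairs and using Claim 1, we find that for large $\theta$,
$$\Phi_j(\theta)\ge\Psi_j(p_j)+\frac12\ge\frac j4+\frac38 .$$
This proves Claim 2.

Since $\Phi_n\le N<(n+1)/4$, Claim 2 shows that a realized output has length $j<n$. It also shows that the search for $\theta_j$ then succeeds, so another vector is printed. This is condition $(*)$. ∎

*Proof of Theorem 4.1.* Every repeated witness is sequential, so the three conditions on witnesses are exhaustive and mutually exclusive. The upper bounds were proved in Section 4.1.

Let $N=N_{\mathcal H}(\epsilon)$. If there is no sequential witness, Theorem 4.7(a) gives $N>1/(32\epsilon)$. If there is no repeated witness, Theorem 4.7(b) gives $1/\epsilon<9^{4N}<2^{13N}$. ∎

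### 4.3. Online learning

The boundary between cases 2 and 3 has a description that mentions neither advice nor noisy labels.

A **transductive online learner** is a program that receives features $z_1,\dots,z_m$ in advance and predicts their labels in order. It sees each true label after predicting it. Its predictions are required to halt when the labels come from a member of $\mathcal H$, and mistakes are counted only on such sequences.

**Theorem 4.8.** The following are equivalent.

1. $q_{\mathcal H}(\epsilon)\le\log\log(1/\epsilon)+O(1)$.
2. $\mathcal H$ has a sequential witness.
3. Some transductive online learner makes $O(\log m)$ mistakes on sequences of length $m$.
4. For some $m$, some transductive online learner makes fewer than $m$ mistakes on every sequence of length $m$.

*Proof.* Clauses 1 and 2 are equivalent by Theorem 4.1, and 3 implies 4.

Assume 4. On input $z_1,\dots,z_m$, print the opposite of each prediction, and give that label to the learner as the true one. While the printed labels are realized, the next prediction halts. All $m$ printed labels cannot be realized, because the learner errs on each of them. This is a sequential witness with $k=1$.

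Assume 2, and use the notation of Section 4.1 with $U=(z_1,\dots,z_m)$. Let $K=O(m^{nk})$ be the length of the lists $\mathcal F(\Gamma,U)$. Put $\lambda=\eta/2$ and $B=\lambda^{-2}\lceil\log K\rceil$.

The learner works in phases. At the start of phase $j$, it gives weight $1$ to every section over $\{h_1,\dots,h_{j-1}\}$. It predicts the sign of the weighted sum of these sections. After a mistake on $(z,y)$, it multiplies the weight of each section $f$ by $1+\lambda yf(z)$. After $B$ mistakes, it finds a listed $h_j$ consistent with all labels seen so far and starts the next phase.

An update never increases the total weight, since the weighted sum of the numbers $yf(z)$ is nonpositive at a mistake. So every weight is at most $K$ at the end of a phase.

Let $\mu_j$ be uniform on the mistakes of a completed phase $j$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, each section $f$ used in that phase satisfies
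$$\lambda B\,\mathbb E_{\mu_j}[h_jf]-\lambda^2B\le\ln K .$$
Thus $\mathbb E_{\mu_j}[h_jf]\le2\lambda=\eta$, so $\mu_j$ is hard for $h_j$ over $\{h_1,\dots,h_{j-1}\}$. Every later $h_l$ agrees with $h_j$ on the support of $\mu_j$. By Lemma 4.2, fewer than $n$ phases are completed. The learner therefore makes fewer than $nB=O(\log m)$ mistakes. ∎

### 4.4. Computable learners and consequences

We finally consider learning with no advice. A **computable PAC learner** is a total program $A(S,z)$ such that, for all $\epsilon,\delta>0$, its error is at most $\operatorname{opt}(\mathcal D)+\epsilon$ with probability at least $1-\delta$ once the sample size exceeds a bound independent of $\mathcal D$. Part (a) below extends the characterization of [Ste22, DKRS23] to continuous features.

**Proposition 4.9.**

(a) $\mathcal H$ has a computable PAC learner if and only if it has an ordinary witness.

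(b) If $\mathcal X=\mathbb N$ and $\mathcal H$ has a repeated witness, then it has an ordinary witness.

*Proof.* (a) Given an ordinary witness, Algorithm 4.4 announces only $g_0$, which does not depend on $\epsilon$. By Proposition 4.6, this defines a computable PAC learner.

Conversely, let $m$ be a sample size for $\epsilon=\delta=1/10$, and put $k=2m$. The learner's expected error on any realizable distribution is at most $1/5$. Given features $z_1,\dots,z_k$, compute for each $p\in\mathcal Y^k$ its expected error under the distribution that returns $(z_i,p_i)$ for a uniform $i$. The test index is unsampled with probability at least $1/2$, so the average of these errors over $p$ is at least $1/4$. Print a $p$ for which the error is at least $1/4$. This vector is not realized.

(b) Fix $k$, and take a repeated witness $W$ with the least possible $n$ for this $k$. Suppose that $n\ge2$.

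For each $(x_2,\dots,x_n)$, the map sending $x_1$ to the first vector printed by $W$ is total. It is computable because the other blocks are finite data. By minimality it is not an ordinary witness. A search therefore finds an $x_1$ on which that first vector is realized.

Now run $W$ on $(x_1,\dots,x_n)$ and suppress its first vector. This is a repeated witness on the $n-1$ blocks $x_2,\dots,x_n$, a contradiction. ∎

**Corollary 4.10.** If $q_{\mathcal H}(\epsilon_0)\le\log(1/\epsilon_0)-5$ for one $\epsilon_0$, then $q_{\mathcal H}(\epsilon)\le\log\log(1/\epsilon)+O(1)$ for all $\epsilon$.

If $q_{\mathcal H}(\epsilon_0)\le\log\log(1/\epsilon_0)-4$ for one $\epsilon_0$, then $q_{\mathcal H}$ is bounded. If in addition $\mathcal X=\mathbb N$, then $\mathcal H$ has a computable PAC learner.

*Proof.* The two assumptions imply those of Theorem 4.7(a) and (b), respectively. Apply Theorem 4.1 and Proposition 4.9. ∎

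Over $\mathbb N$, case 1 of the trichotomy is thus exactly computable PAC learnability. The remaining classes fall into precisely two levels, and Example 3.8 gives a class of VC dimension $1$ at each.

On continuous domains, both of these levels occur without any diagonalization.

**Corollary 4.11.** The class $\mathcal H$ has a computable PAC learner relative to some oracle if and only if it is equicontinuous.

If $\mathcal H$ has finite Littlestone dimension and is not equicontinuous, then
$$q_{\mathcal H}(\epsilon)=\log\log(1/\epsilon)\pm O(1)$$
relative to every oracle. This applies to every infinite computably presented class of finite Littlestone dimension on a compact domain.

*Proof.* Combine Propositions 3.5, 3.6 and 4.9(a) with Theorem 4.1. For the last assertion, a compact domain with an equicontinuous class is covered by finitely many sets on which all hypotheses are constant. Such a class is finite. ∎

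**Corollary 4.12.** Every class satisfying the assumptions of Proposition 3.7 has
$$q_{\mathcal H}(\epsilon)=\log(1/\epsilon)\pm O(1)$$
relative to every oracle. This includes the decision stumps, halfspaces and ReLU classifiers of Section 3.3.2.

*Proof.* By Proposition 3.7, such a class is in case 3 of Theorem 4.1 relative to every oracle. ∎

**Remark 4.13.** Decision stumps are computably learnable in the realizable case [AAD+21]. By Corollary 4.12, in the agnostic case they need as much advice as any computably presented class of finite VC dimension, up to an additive constant.

Stumps also form a maximum class. The assertion in [AAD+21, Corollary 4.5] that computably presented maximum classes are computably PAC learnable therefore needs a further assumption, such as decidable equality of features. Its proof uses the number of distinct features in a sample, and this number cannot in general be computed from their names.

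## References

[AAB+20] S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner and R. Urner, *On learnability with computable learners*, ALT 2020.

[AAD+21] N. Ackerman, J. Asilis, J. Di, C. Freer and J.-B. Tristan, *On computable learning of continuous features*, arXiv preprint, November 2021.

[AAD+23] A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson, *Online learning and solving infinite games with an ERM oracle*, COLT 2023.

[BC26] V. Brattka and G. Chirache, *Uniform computability of PAC learning*, preprint, 2026.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM 36 (1989).

[BGGO93] R. Beigel, W. Gasarch, J. Gill and J. Owings, *Terse, superterse, and verbose sets*, Inform. and Comput. 103 (1993).

[BKM97] S. Ben-David, E. Kushilevitz and Y. Mansour, *Online learning versus offline learning*, Machine Learning 29 (1997).

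[DKRS23] V. Delle Rose, A. Kozachinskiy, C. Rojas and T. Steifer, *Find a witness or shatter: the landscape of computable PAC learning*, COLT 2023.

[FS96] Y. Freund and R. Schapire, *Game theory, on-line prediction and boosting*, COLT 1996.

[HA24] M. Harrison-Trainor and S. Akbari, *Computable learning of natural hypothesis classes*, arXiv:2407.16663.

[HB23] N. Hasrati and S. Ben-David, *On computable online learning*, ALT 2023.

[HMS23] S. Hanneke, S. Moran and J. Shafer, *A trichotomy for transductive online learning*, NeurIPS 2023.

[KK26] D. Kattermann and L. S. Krapp, *Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning*, COLT 2026.

[KS23] A. Kozachinskiy and T. Steifer, *Simple online learning with consistent oracle*, arXiv:2308.08055.

[Lit88] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning 2 (1988).

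[LW86] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, manuscript, 1986.

[MY16] S. Moran and A. Yehudayoff, *Sample compression schemes for VC classes*, J. ACM 63 (2016).

[Ste22] T. Sterkenburg, *On characterizations of learnability with computable learners*, COLT 2022.

[VC71] V. Vapnik and A. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl. 16 (1971).
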